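# SHARP HOMOGENEITY THRESHOLDS FOR INFERRING DETAILED MIGRATION PATTERNS FROM THREE FACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how uneven the three faces of a migration array may be before a strictly positive array with those faces can fail to exist. The faces are assumed consistent, no cell is fixed, and unevenness is measured by the ratio of the largest to the smallest line average. If all flows are possible, every ratio below 2 guarantees a strictly positive array. This raises the constant 3/2 of Gladkov, Kolesnikov, and Zimin to its best possible value, also on general probability spaces. If intraregional flows are excluded among $n\ge3$ regions, every ratio below $2-1/(n-1)$ suffices. This is best possible when the numbers of regions and of categories are even.

A smaller threshold governs the modified Friedlander method with a uniform prior and all flows possible. Its estimates are bounded independently of the size of the array if the true flows lie in $[1,R]$ with $R<2/\sqrt3$. For every $R>2/\sqrt3$, one estimated flow in an $n\times n\times n$ array can be of order $n$.

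---

Migration by origin, destination, and category must often be inferred from three aggregate tables: the total flow matrix, the departures by category, and the arrivals by category. Willekens, Pór, and Raquillet (1979) call this the three-faces (3F) problem. They solve it by entropy maximization and by a modified Friedlander adjustment, which they introduce to avoid negative flows. Their five theorems all rest on the existence of a strictly positive feasible array.

In their Section 1.5 they announce that such an array exists in two situations: when every flow is possible, and when only intraregional flows are excluded. Their appendix, however, assumes positivity, and without a further condition the announcement is false. How much of it can be saved? And when a positive array exists, is the modified Friedlander estimate of the same order of magnitude?

Section 1 fixes the notation and reviews earlier work. Section 2 answers the first question in both situations, and Section 3 answers the second for a uniform prior with all flows possible. Section 4 gives numerical illustrations, and Section 5 lists what remains open. The proofs are in the appendices.

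## 1. PROBLEM FORMULATION

### 1.1 Faces and Line Averages

Let $m_{ijk}$ be the flow from origin $i$ to destination $j$ in category $k$. We distinguish two cases.

(i) *The complete case.* Every pair $(i,j)$ is admissible, and the three index sets may have any finite sizes.

(ii) *The zero-diagonal case.* There are $n\ge3$ regions, and $(i,j)$ is admissible if $i\ne j$.

Arrays, sums, and means refer to admissible cells only. We write $E_i$ for the mean over $i$, and similarly for other indices. Dividing each marginal total by the number of cells that it covers puts the face constraints in the form

$$E_i\,m_{ijk}=a_{jk},\qquad E_j\,m_{ijk}=b_{ik},\qquad E_k\,m_{ijk}=c_{ij}.\tag{1.1}$$

We call the numbers $a_{jk},b_{ik},c_{ij}$ the *line averages*. The faces are *consistent* if they agree on the edges:

$$E_j\,c_{ij}=E_k\,b_{ik},\qquad E_i\,c_{ij}=E_k\,a_{jk},\qquad E_i\,b_{ik}=E_j\,a_{jk}.\tag{1.2}$$

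### 1.2 The Feasibility Problem

It has long been known that consistent positive faces need not belong to any nonnegative array (see Vlach 1986). The cone of feasible faces has exponentially many facets (Eriksson et al. 2006), and every rational polytope can be represented as the solution set of a 3F problem (De Loera and Onn 2006). Sufficient conditions that can be read from the data are therefore of interest.

Suppose that all line averages lie in $[L,U]$. In the complete case, the least squares solution of (1.1) is the sum of three line averages, minus three plane averages, plus the grand average. It is at least $4L-3U$, and hence nonnegative if $U/L\le4/3$.

The closest earlier result is that of Gladkov, Kolesnikov, and Zimin (2022, Sections 3.4 and 3.5). They consider consistent two-dimensional marginals with densities in $[L,U]$ relative to a product of probability measures, and ask for the largest constant $\lambda_{32}$ such that $U/L\le\lambda_{32}$ guarantees a joint measure. An explicit formula and a $2\times2\times2$ example give

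$$3/2\le\lambda_{32}\le2.\tag{1.3}$$

We know of no later improvement of (1.3), and of no corresponding result for a zero diagonal.

Faces with entries 0 and 1 lead to a different problem, that of fractional triangle decompositions under a minimum degree condition. There, He and Cheng (2026) normalize a dual solution along a perfect matching and then satisfy two of the three families of constraints exactly. Our proof uses a reduction of the same kind. The sharp constants come from the construction in Lemma 1 of Appendix A.

### 1.3 The Modified Friedlander Problem

With a uniform prior, the modified Friedlander estimate minimizes $\sum(m_{ijk}-1)^2/m_{ijk}$ over the positive solutions of (1.1). Since the total is fixed, it minimizes $\sum1/m_{ijk}$. Call an array *additive* if it has the form $\lambda_{ij}+\nu_{ik}+\zeta_{jk}$. By strict convexity and the Lagrange conditions, the estimate is the unique positive solution of (1.1) for which

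$$u_{ijk}=m_{ijk}^{-2}\quad\text{is additive.}\tag{1.4}$$

For matrices, Barvinok (2010) observed that the optimizer of a related separable objective may have one very large entry although the margins are of comparable size. Dittmer, Lyu, and Pak (2020) and Lyu and Mukherjee (2024) located such transitions exactly. Those results concern row and column sums, whereas the constraints (1.1) overlap. Our extremal example borrows Barvinok's device of one exceptional row and column.

## 2. EXISTENCE OF STRICTLY POSITIVE SOLUTIONS

The results of this section are proved in Appendix A.

### 2.1 The Complete Case

**Theorem 1.** *In the complete case, let the faces be consistent, with all line averages in $[L,U]$. Then (1.1) has a real solution with*

$$2L-U\ \le\ m_{ijk}\ \le\ L+24(U-L)\qquad\text{for all }i,j,k.$$

*In particular, a nonnegative solution exists if $U\le2L$, and a strictly positive one if $U<2L$.*

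*If the three dimensions are even, then for all $L<U$ there are consistent faces with line averages in $[L,U]$ for which every real solution has an entry at most $2L-U$.*

The uniform weights may be replaced by any product weights.

**Corollary 1.** *Let $(X_\alpha,\nu_\alpha)$, $\alpha=1,2,3$, be probability spaces, and let $0<L\le U\le2L$. Let $p_{12},p_{13},p_{23}$ be densities on the pairwise product spaces, with values in $[L,U]$, whose one-dimensional marginals agree. Then they are the marginals of a density $p$ relative to $\nu_1\otimes\nu_2\otimes\nu_3$ with $2L-U\le p\le25L$. Consequently,*

$$\lambda_{32}=2.$$

For complete migration arrays, this allows regions and categories of very different sizes. Divide each marginal total by the corresponding total of any positive product array, for instance the three-edges estimate. If the largest quotient is less than twice the smallest, a strictly positive solution exists.

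### 2.2 The Zero-Diagonal Case

**Theorem 2.** *In the zero-diagonal case with $n\ge3$ regions, let the faces be consistent, with all line averages in $[L,U]$. Then (1.1) has a real solution with*

$$m_{ijk}\ \ge\ L-\frac{n-1}{n-2}\,(U-L)\qquad\text{for all }i\ne j\text{ and all }k.\tag{2.1}$$

*In particular, a strictly positive solution exists if*

$$U<\Big(2-\frac1{n-1}\Big)L.$$

*If $n$ and the number of categories are even, then for all $L<U$ there are consistent faces with line averages in $[L,U]$ for which every real solution has an entry no greater than the right side of (2.1).*

Below these thresholds, the positivity assumption of Willekens, Pór, and Raquillet is therefore satisfied. At the thresholds, the extremal faces belong to nonnegative arrays, but they force some admissible flows to vanish.

## 3. SIZE OF THE MODIFIED FRIEDLANDER ESTIMATES

We now take the complete case and suppose that the faces are those of a true array $t$ with

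$$1\le t_{ijk}\le R.\tag{3.1}$$

Let $M_n(R)$ be the supremum of the largest estimated flow over all $n\times n\times n$ arrays satisfying (3.1). Put

$$R_*=\frac2{\sqrt3}=1.1547\ldots,\qquad \kappa(R)=R-\Big(1-\frac1{3R^2}\Big)^{-1/2}.$$

Then $\kappa(R_*)=0$, and $\kappa(R)>0$ for $R>R_*$.

**Theorem 3.** *Let $m$ be the modified Friedlander estimate with a uniform prior, in the complete case and under (3.1).*

*(a) If $1<R<R_*$, then for arrays of all dimensions*

$$m_{ijk}\le\frac{R}{\sqrt{4-3R^2}},$$

*and $M_n(R)$ tends to this bound as $n\to\infty$.*

*(b) If $R=R_*$, then $M_n(R)\sim R_*\,(n/6)^{1/3}$.*

*(c) If $R>R_*$, then $\liminf M_n(R)/n\ge\kappa(R)$. If also $R\le7/6$, then $M_n(R)/n\to\kappa(R)$.*

*For the arrays that give these lower bounds, every entry of the entropy estimate is at most $R^4$.*

The proof is in Appendix B. A variation of 16 percent among the true flows is thus enough for the method to place a fixed share of an entire line in a single cell.

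## 4. NUMERICAL ILLUSTRATIONS

### 4.1 Forced Zeros with Four Regions

Take four regions and two categories, with flow matrices

$$\begin{bmatrix}-&0&3&3\\0&-&3&3\\3&3&-&4\\3&3&4&-\end{bmatrix},\qquad\begin{bmatrix}-&4&3&3\\4&-&3&3\\3&3&-&0\\3&3&0&-\end{bmatrix}.$$

The line averages are $2$, $3$, and $10/3$, so $U/L=5/3$. By Appendix A, every nonnegative array with these faces has the same four zeros. The modified Friedlander objective is therefore infinite on the whole feasible set. By Theorem 2, this cannot happen with four regions and a ratio below $5/3$, whatever the number of categories.

### 4.2 Growth of a Single Estimate

Let $t_{ijk}=1$ if an odd number of the three indices equal 1, and $t_{ijk}=2$ otherwise. Table 1 follows from equations (B7) and (B8).

Table 1. Estimates of the flow $t_{111}=1$, rounded to integers.

| $n$ | entropy | modified Friedlander |
|---|---|---|
| 11 | 6 | 10 |
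| 101 | 13 | 95 |
| 1001 | 16 | 955 |

## 5. CONCLUSION AND FURTHER RESEARCH

Positivity in the 3F problem is guaranteed by a ratio of line averages below 2 in the complete case, and below $2-1/(n-1)$ in the zero-diagonal case. Neither constant can be raised for even dimensions. These are worst-case statements: many observed tables are far less homogeneous and still admit positive solutions.

Three questions remain. First, we have not determined the exact feasibility constants for given odd dimensions, or for other patterns of excluded flows. Second, the constant 24 in Theorem 1 has not been optimized. Third, Theorem 3 assumes bounds on a feasible array, and we do not know whether part (a) holds when only the line averages lie in $[1,R]$.

## APPENDIX A: PROOFS OF THEOREMS 1 AND 2 AND COROLLARY 1

We begin with $n\ge3$ origins and $n$ destinations. Put $d=0$ in the complete case and $d=1$ in the zero-diagonal case, and let

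$$N=n-d,\qquad\varepsilon=\frac{n-2d}{N}.$$

As usual, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

The following lemma fits two faces exactly and stays below the third everywhere outside a prescribed permutation.

**Lemma 1.** *Let the faces be consistent, with line averages in $[1,1+\varepsilon]$. Let $\pi$ be a permutation for which all pairs $(i,\pi(i))$ are admissible. Then there is a nonnegative array $x$ with $E_ix_{ijk}=a_{jk}$, $E_jx_{ijk}=b_{ik}$, and*

$$E_k\,x_{ijk}\le c_{ij}\qquad\text{for }j\ne\pi(i).\tag{A1}$$

*If $d=0$, it also satisfies*

$$x_{ijk}\le5\quad\text{for }j\ne\pi(i),\qquad E_k\,x_{i\pi(i)k}\ge n/5.\tag{A2}$$

*Proof.* Relabel the destinations so that $\pi$ is the identity. Call an ordered pair $(v,w)$ of distinct indices an *arc* if it is admissible, and *missing* otherwise. Each vertex is the tail of $d$ missing pairs and the head of $d$ missing pairs. If $(v,w)$ is missing, then $(v,u)$ and $(u,w)$ are arcs for any third vertex $u$. The digraph is therefore strongly connected.

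A *flow* is a nonnegative function on the arcs, extended by zero to all other pairs. Its *divergence* at a vertex is outflow minus inflow. Put

$$r_k(v)=b_{vk}-a_{vk},\qquad\delta(v)=E_k\,r_k(v),\qquad s_k=r_k-\delta.$$

Then $|r_k|\le\varepsilon$, and $\sum_vr_k(v)=0$ by (1.2). Since $E_ks_k(v)=0$ and $E_ks_k(v)^2\le E_kr_k(v)^2\le\varepsilon^2$,

$$E_k\,s_k^\pm(v)=\tfrac12E_k|s_k(v)|\le\varepsilon/2.\tag{A3}$$

*Step 1: a flow for the mean imbalance.* By (1.2), the flow with values $c_{vw}-1$ on the arcs has divergence $N\delta$. Cancelling flow around directed cycles gives a flow $\varphi$ with the same divergence, with acyclic support, and with $\varphi(v,w)\le c_{vw}-1\le\varepsilon$ on the arcs. Let

$$\omega(v,w)=\varphi(v,w)-\varphi(w,v).$$

The three values of $\omega$ around a triangle cannot all be positive. Hence

$$\omega(u,v)+\omega(v,w)+\omega(w,u)\le2\varepsilon.\tag{A4}$$

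*Step 2: a flow for each category.* Flows with divergence $Nr_k$ exist by strong connectivity. Let $y_k$ be the one that minimizes $\sum_{\rm arcs}(y-\omega)^2$. The Kuhn-Tucker conditions give a function $f_k$ on the vertices such that $y_k=G_k^+$ on the arcs, where

$$G_k(v,w)=f_k(v)-f_k(w)+\omega(v,w).$$

The function $G_k$ is defined on all pairs and is antisymmetric. We may assume that $\sum_vf_k(v)=0$.

The sum $\sum_wG_k(v,w)$ equals $nf_k(v)+N\delta(v)$. It also equals $\sum_wG_k^+(v,w)-\sum_wG_k^+(w,v)$. Therefore

$$nf_k(v)=Ns_k(v)+\sum_{w:\,(v,w)\text{ missing}}G_k^+(v,w)-\sum_{w:\,(w,v)\text{ missing}}G_k^+(w,v).\tag{A5}$$

On a missing pair, $\omega(v,w)\le0$, so $G_k^+(v,w)\le f_k^+(v)+f_k^-(w)$. Taking positive and negative parts in (A5) now gives

$$Nf_k^+(v)\le Ns_k^+(v)+\sum_{w:\,(v,w)\text{ missing}}f_k^-(w),$$

$$Nf_k^-(v)\le Ns_k^-(v)+\sum_{w:\,(w,v)\text{ missing}}f_k^+(w).$$

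Let $F$ be the largest of the $2n$ numbers $E_kf_k^\pm(v)$. By (A3), $NF\le N\varepsilon/2+dF$. Since $N-d=N\varepsilon>0$, we obtain $F\le1/2$. On every arc, therefore,

$$E_k\,y_k(v,w)\le E_kf_k^+(v)+E_kf_k^-(w)+\varphi(v,w)\le c_{vw}.$$

Set $x_{vwk}=y_k(v,w)$ on the arcs. This establishes (A1).

*Step 3: the remaining entries are nonnegative.* Fix $k$ and $v$, and drop the subscript $k$ from $r$, $y$, and $G$. Let $O$ and $Q$ be the outflow and inflow of $y$ at $v$. Since $O-Q=Nr(v)$, we may define

$$x_{vvk}=Nb_{vk}-O=Na_{vk}-Q.\tag{A6}$$

With this definition, $x$ has the faces $a$ and $b$. Because $a_{vk},b_{vk}\ge1$, it suffices to show that $\mu=\min(O,Q)$ is at most $N$.

Let $S=\{w:G(v,w)>0\}$, and let $T$ consist of the remaining vertices other than $v$. Put $p=|S|$ and $q=|T|$, so that $p+q=n-1\le N$. All flow leaving $v$ goes to $S$, and all flow entering $v$ comes from $T$. Moreover,

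$$O\le\sum_{w\in S}G(v,w),\qquad Q\le\sum_{u\in T}G(u,v),$$

and all terms in these sums are nonnegative. If $p=0$ or $q=0$, then $\mu=0$. Assume $p,q\ge1$.

For $u\in T$ and $w\in S$, inequality (A4) gives

$$G(u,w)\ge G(u,v)+G(v,w)-2\varepsilon\ge-2\varepsilon.$$

If $(u,w)$ is an arc, then $y(u,w)-y(w,u)\ge G(u,w)$. If it is missing, then $y(u,w)-y(w,u)\ge-G^+(w,u)\ge-2\varepsilon$. Each $w\in S$ receives at least $q-d$ arcs from $T$, and each $u\in T$ sends at least $p-d$ arcs to $S$. The net flow $Y$ from $T$ to $S$ therefore satisfies

$$Y\ge(q-d)O+(p-d)Q-2\varepsilon pq\ge(n-1-2d)\mu-2\varepsilon pq.$$

Summing divergences over $S$, and then over $T$, gives

$$Y+O=-N\sum_{w\in S}r(w)\le N\varepsilon p,\qquad Y+Q=N\sum_{u\in T}r(u)\le N\varepsilon q.$$

Hence $Y+\mu\le N\varepsilon\min(p,q)$, and

$$(n-2d)\mu\le2\varepsilon pq+N\varepsilon\min(p,q)\le\varepsilon N^2=(n-2d)N.$$

Thus $\mu\le N$.

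*Step 4: the bounds (A2).* Let $d=0$. Then $\varepsilon=1$, and (A5) gives $f_k=s_k$. Since $|s_k|\le2$ and $|\omega|\le1$, we have $y_k\le5$.

Fix $v$ and put $z=(E_ks_k(v)^2)^{1/2}$. Because $r_k(v)^2\le|r_k(v)|\le a_{vk}+b_{vk}-2$, we have $E_k(a_{vk}+b_{vk})\ge2+z^2$. Since $s_k$ has mean zero over $k$, for every $w$,

$$E_k|G_k(v,w)|\le\big(E_kG_k(v,w)^2\big)^{1/2}\le\sqrt{(z+1)^2+1}\le1+\frac{(z+1)^2+1}4.$$

By (A6), $2x_{vvk}=n(a_{vk}+b_{vk})-\sum_w|G_k(v,w)|$. It follows that

$$\frac2n\,E_kx_{vvk}\ge\frac12-\frac z2+\frac{3z^2}4\ge\frac5{12}>\frac25.\qquad\square$$

### Normalization

If $L=U$, the constant array proves the existence statements of both theorems. Otherwise put

$$\theta=(U-L)/\varepsilon,\qquad\tau=L-\theta,$$

where $\varepsilon=1$ in the complete case. The substitution $m=\tau+\theta x$ preserves consistency and carries $[1,1+\varepsilon]$ onto $[L,U]$. It carries $0$ to the asserted lower bound and, in the complete case, $25$ to the asserted upper bound. We may therefore assume that $[L,U]=[1,1+\varepsilon]$.

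Write $\bar x_{ij}=E_kx_{ijk}$ and $\langle g,c\rangle=\sum g_{ij}c_{ij}$. Let $P$ be a compact convex set of arrays with faces $a$ and $b$. By the separation theorem, some $x\in P$ has $\bar x=c$, provided that

$$\text{for every matrix }g\text{ there is an }x\in P\text{ with }\langle g,\bar x-c\rangle\le0.\tag{A7}$$

By (1.2), $\bar x-c$ has zero row and column sums. In checking (A7), we may thus add row and column constants to $g$.

### Proof of Theorem 1

Replace each origin by the same number of copies, and do likewise with the destinations, so that both sets have the same size $n$, a multiple of 10. The copied line averages remain consistent. A solution of the enlarged problem, averaged over the copies, solves the original one. Let $P$ be the set of arrays with faces $a,b$ and entries in $[0,25]$.

Given $g$, minimize $\langle g,H\rangle$ over the matrices with entries in $[0,1]$ and all row and column sums $n/10$. This capacitated transportation problem has an optimal 0-1 solution $H$. By linear programming duality, after adding row and column constants, $g\le0$ where $H=1$ and $g\ge0$ where $H=0$.

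By König's theorem, $H$ is a sum of $n/10$ disjoint permutation matrices. Apply Lemma 1 to each, and let $x$ be the mean of the resulting arrays. Every entry of those arrays is at most $2n$, and a cell lies on at most one of the permutations. By (A2),

$$x_{ijk}\le5+(10/n)\,2n=25,$$

so $x\in P$. Where $H=0$, (A1) gives $\bar x\le c$. Where $H=1$, (A2) gives $\bar x\ge(10/n)(n/5)=2\ge c$. This proves (A7).

For sharpness we replicate the binary example behind the upper bound in (1.3). Choose signs $\xi_i,\eta_j,\chi_k\in\{-1,1\}$, half of each kind on each index set. Give a line the average 1 if the signs of its two fixed indices agree, and 2 otherwise. These faces are consistent. The additive array

$$W_{ijk}=1+\xi_i\eta_j+\xi_i\chi_k+\eta_j\chi_k\tag{A8}$$

equals 4 where all three signs agree and vanishes elsewhere. For every solution $m$, the mean of $Wm$ is $\frac32-3\cdot\frac12=0$. Some entry of $m$ is therefore at most 0. $\square$

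### Proof of Theorem 2

Let $P$ be the set of nonnegative arrays with faces $a,b$. Given $g$, choose an admissible permutation $\pi$ of least cost. By duality for the assignment problem, after adding row and column constants, $g\ge0$ on all admissible pairs and $g_{i\pi(i)}=0$. The array of Lemma 1 then satisfies (A7).

For sharpness, choose balanced signs $\xi$ on the regions and $\chi$ on the categories. For $i\ne j$, define

$$t_{ijk}=\begin{cases}0&\text{if }\xi_i=\xi_j=\chi_k,\\2&\text{if }\xi_i=\xi_j\ne\chi_k,\\2(n-1)/n&\text{if }\xi_i\ne\xi_j.\end{cases}$$

The averages $c_{ij}$ are $1$ or $2-2/n$. The averages $a_{jk}$ and $b_{ik}$ are $1$ or $1+(n-2)/(n-1)$. All lie in $[1,1+\varepsilon]$.

Take $\eta=\xi$ in (A8). Since $W$ is additive, every array $m$ with the faces of $t$ satisfies $\sum Wm=\sum Wt=0$. As $n\ge4$, there are admissible cells with $W=4$. One of them has $m\le0$, and if $m$ is nonnegative, it vanishes on all of them. $\square$

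### Proof of Corollary 1

We prove the bounds of Theorem 1 for arbitrary $L\le U$. For finite spaces with rational weights, replace each point by a number of copies proportional to its weight and apply Theorem 1.

For finite spaces with arbitrary positive weights, the least squares formula of Section 1.2, with weighted means, gives a real array with the prescribed marginal densities. Compute the marginals of this same array under rational weights tending to the given ones. They are consistent and converge to the prescribed densities, so they lie in $[L-o(1),U+o(1)]$. Apply the rational case and take a convergent subsequence of the solutions.

In general, choose countably generated $\sigma$-algebras on the $X_\alpha$ for whose products the three densities are measurable. Choose increasing finite partitions that generate them, and discard null cells. The conditional expectations of the densities are consistent and lie in $[L,U]$. The finite case gives step functions with these marginals and with the required bounds. A subsequence converges weakly in $L^2$. Its limit obeys the same bounds, and has the prescribed marginals by the martingale convergence theorem.

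If $U\le2L$, the bounds imply $0\le2L-U\le p\le25L$. If $U>2L$, the sharpness example of Theorem 1, scaled to total mass one, has no nonnegative solution. Hence $\lambda_{32}=2$. $\square$

## APPENDIX B: PROOF OF THEOREM 3

Let $R>1$, $u=m^{-2}$, and $v=u-R^{-2}$. Write $E$ for the mean over all cells. By (1.4), $u$ and $v$ are additive. Since $t-m$ has zero line sums, $E[(t-m)w]=0$ for every additive array $w$.

Every line average of $m$ is at most $R$. By Jensen's inequality, every line average of $v$ is therefore nonnegative, and so $Ev\ge0$. For $x>-R^{-2}$, define

$$h(x)=x\big(R-(x+R^{-2})^{-1/2}\big)=Rx-(x+R^{-2})^{1/2}+R^{-2}(x+R^{-2})^{-1/2}.$$

The second expression shows that $h$ is convex. The first shows that $h(v)=v(R-m)\ge0$.

**Lemma 2.** *Under (3.1), $E\,h(v)\le(R-1)\,Ev$.*

*Proof.* Put $B=2(R-1)/R^3$ and $A=1+B/(1-R^{-2})$. We claim that in every cell

$$h(v)-(R-1)v\le(t-m)(Av-B).\tag{B1}$$

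The left side is $v(1-m)$. The right side is affine in $t$, so it suffices to check $t=1$ and $t=R$. For $t=1$, the right side minus the left side is

$$(A-1)(1-m)(m^{-2}-1)\ge0.$$

For $t=R$, it is

$$(A-1)h(v)+(R-1)\big(v-2(R-m)/R^3\big).$$

This is nonnegative because $m^{-2}$ lies above its tangent at $m=R$. Averaging (B1) proves the lemma, since $Av-B$ is additive. $\square$

**Lemma 3.** *Under (3.1), every plane average of $u$ is at most $1+2(R-1)\,Ev$.*

*Proof.* We first show that, for $1\le t\le R$, $m>0$, and $\beta\ge0$,

$$m^{-2}-1\le2(t-m)(m^{-2}-\beta)+2h(\beta).\tag{B2}$$

Let $y=R-(\beta+R^{-2})^{-1/2}\ge0$, so that $h(\beta)=\beta y$. Then (B2) reads

$$2\beta(t-m-y)\le(2t-1)m^{-2}-2m^{-1}+1.$$

Since $t\ge1$, the right side is at least $t(m^{-1}-t^{-1})^2$. There is thus nothing to prove unless $m<t-y$. In that case put $\alpha_0=1/t$, $\alpha_1=1/(t-y)$, and $\alpha_2=1/m$, so that $\alpha_0\le\alpha_1<\alpha_2$. By convexity and $t\le R$,

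$$\beta=(R-y)^{-2}-R^{-2}\le\alpha_1^2-\alpha_0^2.$$

Hence

$$2\beta(t-m-y)\le\frac{2(\alpha_1-\alpha_0)(\alpha_2-\alpha_1)(\alpha_1+\alpha_0)}{\alpha_1\alpha_2}\le\frac{(\alpha_2-\alpha_0)^2}{\alpha_2}\le t(\alpha_2-\alpha_0)^2.$$

This proves (B2).

Now fix $i$, and apply (B2) in the cell $(i,j,k)$ with $\beta_{jk}=E_{i'}v_{i'jk}\ge0$. By additivity, $u_{ijk}-\beta_{jk}$ is a function of $j$ plus a function of $k$. Its product with $t_{ijk}-m_{ijk}$ therefore has mean zero over $(j,k)$. Jensen's inequality and Lemma 2 give

$$E_{jk}\,u_{ijk}-1\le2E_{jk}\,h(\beta_{jk})\le2E\,h(v)\le2(R-1)\,Ev.$$

The other two directions follow by symmetry. $\square$

### Upper Bounds

Let $R\le7/6$, which includes all $R\le R_*$. An additive array satisfies

$$u=(E_iu+E_ju+E_ku)-(E_{jk}u+E_{ik}u+E_{ij}u)+Eu.$$

Insert Lemma 3 and $Eu=R^{-2}+Ev$. The coefficient of $Ev$ is $1-6(R-1)\ge0$, so in every cell

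$$m^{-2}\ge E_iu+E_ju+E_ku+R^{-2}-3.\tag{B3}$$

Each line average of $u$ is at least $R^{-2}$. Hence $m^{-2}\ge4R^{-2}-3$, which is the bound in (a).

In an $n\times n\times n$ array, the other $n-1$ cells of a line through a cell of value $m$ sum to at most $nR-m$. Applying Jensen's inequality to these cells, we obtain from (B3)

$$m^{-2}\ge3(1-1/n)^3(R-m/n)^{-2}+R^{-2}-3.\tag{B4}$$

Consider a sequence of cells with $n\to\infty$ and $m\to\infty$. For $R_*<R\le7/6$, (B4) gives $\limsup m/n\le\kappa(R)$. For $R=R_*$, use $3=4R^{-2}$ and $(R-m/n)^{-2}\ge R^{-2}+2m/(nR^3)$ to obtain

$$m^{-2}\ge(1-o(1))\,\frac{6m}{nR^3}.\tag{B5}$$

These are the upper bounds in (c) and (b).

### Lower Bounds

Let $R>1$ be arbitrary, and put $N=n-1\ge1$. Say that a cell has *type* $e$ if exactly $e$ of its indices equal 1. Let $t=1$ on the odd types and $t=R$ on the even types.

The threefold tensor power of $(1,-1/N,\dots,-1/N)$ has zero line sums. Adding $s$ times this array to $t$ preserves the faces and gives the following values on types $3,2,1,0$:

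$$1+s,\qquad R-s/N,\qquad1+s/N^2,\qquad R-s/N^3.\tag{B6}$$

They are positive for $0\le s<NR$.

A function of the type whose third difference vanishes is a quadratic polynomial in the sum of the three indicator variables, and so is additive. By (1.4), the array (B6) is therefore the modified Friedlander estimate if

$$(1+s)^{-2}+3(1+s/N^2)^{-2}=3(R-s/N)^{-2}+(R-s/N^3)^{-2}.\tag{B7}$$

The left side is the larger at $s=0$, and the right side tends to infinity as $s\uparrow NR$. A root thus exists in $(0,NR)$. It satisfies

$$(1+s)^{-2}=3(R-s/N)^{-2}+R^{-2}-3+O(1/N).$$

If $R<R_*$, the right side of this relation is bounded below by a positive constant for large $N$. Then $s$ is bounded, and $1+s\to(4R^{-2}-3)^{-1/2}$. This completes (a).

If $R\ge R_*$, then $s\to\infty$, because along a bounded subsequence the right side would tend to $4R^{-2}-3\le0$. It follows that $s/N\to\kappa(R)$, which completes (c). For $R=R_*$ we have $s/N\to0$, and the relation becomes $s^{-2}\sim6s/(NR^3)$. This completes (b).

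Finally, a positive solution of (1.1) is the entropy estimate if its logarithm is additive. For (B6), this holds when

$$(1+s)(1+s/N^2)^3=(R-s/N)^3(R-s/N^3).\tag{B8}$$

This equation also has a root in $(0,NR)$, and at that root $1+s\le R^4$. All four values in (B6) are then at most $R^4$. $\square$
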